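# Fair Near Neighbor Search from Any Index: A Black-Box Reduction from Sampling to Approximate Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A near neighbor data structure is fair if all points within distance $r$ of the query are equally likely to be returned. Known fair data structures for high dimensions work on the buckets of a locality-sensitive hashing or filtering scheme. We show that no such structure is needed. Any approximate near neighbor index with a worst-case guarantee can be used, as a black box, to draw exactly uniform samples from a set that contains no point beyond distance $cr$ and, with high probability, all points within distance $r$. Queries are assumed to be independent of the construction. The approximation factor $c$ is unchanged. Space and expected query time grow by a polylogarithmic factor, which is $O(\log n)$ when the query time and the space per point of the index grow polynomially.

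More generally, a $c$-approximate nearest neighbor index yields perturbed distances, each within a factor $c$ of the true one, and exact sampling under any nonincreasing function of these distances supplied at query time. For sampling from the true ball we give a data-dependent bound, together with a black-box lower bound that matches it up to polylogarithmic factors. Finally, we extend the reduction to approximation algorithms that choose one item from each of $k$ lists of size $n$, with $(k\log n)^{O(k)}$ calls per sample.

## 1 Introduction

A similarity search index usually has many acceptable answers to a query, and its specification does not say which one it returns. When the data points are people or products, this choice decides who gets an opportunity. Aumüller, Pagh and Silvestri [8] and Har-Peled and Mahabadi [14] therefore asked for data structures that give every near point the same chance.

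Let $S$ be a set of $n$ points and $\mathcal D$ a distance function. Write $B_S(q,r)$ for the set of points of $S$ within distance $r$ of $q$, and $b_S(q,r)$ for its size. The *$r$-near neighbor independent sampling problem* ($r$-NNIS) of [8] asks that, with probability $1-\delta$, each of up to $n$ queries $q$ receives an independent uniform sample from $B_S(q,r)$. This problem contains exact near neighbor search, which is conditionally hard in high dimensions [21]. Worst-case bounds are therefore sought for the following relaxation, introduced in [14] with almost uniform samples.

**Definition 1.** A data structure solves *$(c,r)$-approximate neighborhood sampling* if, once constructed, it determines for each query $q$ a set $S'\subseteq B_S(q,cr)$ with two properties:

1. With probability at least $1-\delta$ over the construction, $B_S(q,r)\subseteq S'$.
2. Each time $q$ is asked, the answer is a fresh uniform sample from $S'$, or $\perp$ if $S'$ is empty.

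Here "fresh" means that, given the construction, the sample is independent of all earlier ones.

To our knowledge, all published solutions in high dimensions use locality-sensitive hashing (LSH) or filtering. These methods supply a collection of buckets whose union contains all near points, and one samples from that union. Many of the best search algorithms do not come with such a guarantee. They use decision trees, data-dependent clustering or algebraic techniques, and promise only *one* acceptable point. Such an index may ignore a given near point whenever it has another choice. This raises a basic question: *is fair sampling possible wherever approximate search is possible, and at the same cost?*

We show that, for Definition 1, the answer is yes up to logarithmic factors. Our solution also covers weighted sampling, where closer points are preferred, which was left open in [7, 8]. A *weight function* is a nonincreasing $w:[0,\infty]\to[0,\infty)$ with $w(\infty)=0$.

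**Definition 2.** A data structure solves *weighted sampling with distortion $c$* if, once constructed, it determines for each query $q$ numbers $\tilde{\mathcal D}(q,p)\ge\mathcal D(q,p)$, for $p\in S$, with two properties:

1. With probability at least $1-\delta$ over the construction, $\tilde{\mathcal D}(q,p)\le c\,\mathcal D(q,p)$ for all $p\in S$.
2. Given $q$ and any weight function $w$, the answer is a fresh sample $p$ with probability exactly proportional to $w(\tilde{\mathcal D}(q,p))$, or $\perp$ if all weights are zero.

Taking $w$ to be the indicator of $[0,cr]$ gives Definition 1, with the radius chosen at query time.

### 1.1 Results

Suppose that an index on $m$ points has query time $T(m)$ and space $M(m)$, and succeeds with probability $1/2$ on every input. In this overview $\delta=1/\mathrm{poly}(n)$, query times are expected, and queries are independent of the construction.

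- **Sampling reduces to search (Section 3).** Any $c$-approximate nearest neighbor index solves Definition 2, and any fixed-radius index solves Definition 1. If $T(m)$ and $M(m)/m$ grow polynomially, the cost is $O(T(n)\log n)$ time and $O(M(n)\log n)$ space. This is what independent repetition already costs to make the unfair index succeed with high probability. In general the overhead is polylogarithmic. The reduction does not use the triangle inequality, and its cost does not depend on the weight function or on the spread of the data.
- **True distances (Section 4).** Let $b=b_S(q,r)$ and $b'=\max\{1,b_S(q,cr)\}$. If $T(m)/m$ is nonincreasing, any fixed-radius index solves $r$-NNIS in time $\tilde O\big(\frac{b'}{b+1}T(n/b')\big)$. We prove a matching lower bound for black-box reductions, which holds in metric spaces when $c<3$. We also sample exactly under weights of the true distances, with an overhead that depends on the weights.
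- **Tuples (Section 5).** Any approximation algorithm for choosing one item from each of $k$ arbitrary sublists yields an exact sampler for perturbed costs, using $(k\log n)^{O(k)}$ calls. This extends the sampling theorem of Dell, Lapinskas and Meeks [10] from exact decision algorithms to approximation algorithms.

The first result transfers search bounds to fair sampling in $\ell_\infty$, in general normed spaces, and along the data-dependent Euclidean time-space trade-off. It applies equally to any future improvement of these bounds.

### 1.2 Previous work

**Fair near neighbor search.** Independent range sampling was introduced by Hu, Qiao and Tao [15]. For an LSH family with exponent $\rho$, Aumüller et al. [8] solve $r$-NNIS in time $\tilde O(n^\rho+b'/(b+1))$. We borrow their idea of cutting a random permutation into segments. Har-Peled and Mahabadi [14] sample almost uniformly from an approximate neighborhood in time $\tilde O(n^\rho)$; see also [7]. Andoni, Haris, Kelman and Onak [2] use LSH to sample from a true ball of some radius between $r$ and $cr$. This is stronger than Definition 1, but their exponent in Hamming space is $\Theta(\log\log c/\log c)$, compared with $\Theta(1/c)$ for search.

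**Sampling with oracles.** Reductions from sampling or counting to *exact* decision problems are classical [9, 17]. There are fine-grained versions [10, 11] and versions for range searching [6]. We use three ideas from this literature: isolating a solution by a random restriction [20], estimating quantiles by optimizing over random subsets [6, 12], and rejecting duplicates when sampling from a union [18]. The new difficulty is that an approximate oracle does not describe any fixed set of solutions. It may find an acceptable point in a set and none in either half of that set.

**Black-box uses of an index.** Mussmann, Levy and Ermon [19] sample from a softmax distribution by retrieving about $\sqrt n$ top-scoring points per query. Recent work also uses search indexes as black boxes for attention [22] and for spanners [5].

### 1.3 Discussion of fairness assumptions

Aumüller et al. [8] point out that an approximate neighborhood can treat points at distances between $r$ and $cr$ very differently. Our main theorem does not remove this effect. Definition 2 limits it at all scales at once: if $c\,\mathcal D(q,p)\le\mathcal D(q,p')$, then $p$ is at least as likely as $p'$, whatever other points are present. In both definitions, independence is conditional on the construction. Section 4 gives samplers whose target distribution depends only on the true distances, and shows that this can be much more expensive.

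## 2 Preliminaries

### 2.1 Approximate indexes

We allow any function $\mathcal D$ with values in $[0,\infty]$. When the query is fixed, we write $D(p)=\mathcal D(q,p)$ and $\tilde D(p)=\tilde{\mathcal D}(q,p)$.

Let $\phi:[0,\infty]\to[0,\infty]$ be nondecreasing, with $\phi(t)\ge t$. A *$\phi$-index* is a data structure that can be built on any nonempty $X\subseteq S$ and answers a query with a point $p\in X$. For every $X$ and $q$, with probability at least $1/2$,
$$D(p)\le\phi\Big(\min_{x\in X}D(x)\Big).$$
The two main examples are:

- a *$c$-ANN index*, where $\phi(t)=ct$;
- a *$(c,r)$-ANN index*, where $\phi(t)=cr$ for $t\le r$ and $\phi(t)=\infty$ otherwise. An answer $\perp$ is replaced by an arbitrary point of $X$.

All random choices of the index are made at construction time and stored with it. On at most $m$ points it has worst-case query time $T(m)\ge 1$ and space $M(m)\ge m$, where $T(m)$ and $M(m)/m$ are nondecreasing functions of a real $m\ge1$. A distance evaluation takes time at most $T(1)$. Evaluating $w$, arithmetic on reals and drawing a uniform random number take constant time. We assume $\delta\le1/2$. Logarithms are binary, and $\tilde O$ hides factors polylogarithmic in $n/\delta$.

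We take $n=2^h$ and define
$$T^*=\sum_{i=0}^h(i+1)^5\,T(n/2^i),\qquad M^*=\sum_{i=0}^h(i+1)\,2^iM(n/2^i).$$
We always have $T^*=O(T(n)\log^6n)$ and $M^*=O(M(n)\log^2n)$. If $T(m)/m^\gamma$ and $M(m)/m^{1+\gamma}$ are nondecreasing for a constant $\gamma>0$, then
$$T^*=O(T(n)),\qquad M^*=O(M(n)).$$
This is what we mean by polynomial growth.

For other values of $n$, add dummy points at distance $\infty$ and leave them out of the indexes. A set consisting only of dummies answers with a dummy. This changes our bounds by constant factors.

### 2.2 Sampling from a union of sets

We need a weighted form of the method of Karp, Luby and Madras [18]. Let $U$ be a finite set with a function $D:U\to[0,\infty]$. Let $F_1,\dots,F_J$ be nonempty subsets of known sizes, each with a known *threshold* $\theta_j\in[0,\infty]$. Suppose that in time $t_j\ge1$ we can draw a uniform element of $F_j$ and evaluate $D$ on it, or test membership in $F_j$. Define
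$$\tilde D(p)=\max\Big\{D(p),\ \min_{j:\,p\in F_j}\theta_j\Big\},\tag{1}$$
where an empty minimum is $\infty$. For a weight function $w$, put
$$W=\sum_{p\in U}w(\tilde D(p)),\qquad Z=\sum_j|F_j|\,w(\theta_j).$$
If $Z=0$, then $W=0$. Otherwise, a *round* consists of three steps:

- **A.** Choose $j$ with probability $|F_j|w(\theta_j)/Z$. Choose $p\in F_j$ and $u\in(0,w(\theta_j)]$ uniformly.
- **B.** If $u>w(D(p))$, reject.
- **C.** Scan $j'=j-1,j-2,\dots,1$. Reject as soon as $p\in F_{j'}$ and $u\le w(\theta_{j'})$. If this never happens, return $p$.

An alias table, built in time $O(J)$, lets us choose $j$ in constant time.

**Lemma 1.** *A round returns each $p$ with probability $w(\tilde D(p))/Z$, and takes expected time*
$$O\Big(\frac1Z\sum_jt_j\big(W+|F_j|w(\theta_j)\big)\Big).$$
*If $W>0$, repeating rounds until success gives a sample exactly proportional to $w(\tilde D(\cdot))$ in expected time*
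$$O\Big(\sum_jt_j\Big(1+\frac{|F_j|\,w(\theta_j)}{W}\Big)\Big).\tag{2}$$

*Proof.* Let $I(p,u)=\{j:p\in F_j,\ u\le w(\theta_j)\}$. Step A draws $(j,p,u)$ with density $1/Z$ on the triples with $j\in I(p,u)$. By (1) and monotonicity of $w$, a pair $(p,u)$ has $I(p,u)\neq\emptyset$ and passes step B exactly when $u\le w(\tilde D(p))$. For such a pair, step C accepts only the smallest $j\in I(p,u)$. Integrating over $u$ gives the stated probability.

Steps A and B cost $O(\sum_jt_j|F_j|w(\theta_j)/Z)$ in expectation. For fixed $(p,u)$, a scan started at an element of $I(p,u)$ ends at the preceding element, if there is one. Scans started at different elements therefore test disjoint ranges of indices, and their costs sum to $O(\sum_jt_j)$. The pairs that reach step C have total measure $W$, so this step costs $O((W/Z)\sum_jt_j)$ in expectation. The expected number of rounds is $Z/W$, and Wald's identity gives (2). ∎

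The number of rounds is geometric and $Z$ is known. By Chebyshev's inequality, $O(\varepsilon^{-2})$ samples therefore also estimate $W$ within a factor $1\pm\varepsilon$, with probability $9/10$.

## 3 Weighted sampling from any index

We first describe the idea. Split a random permutation of $S$ recursively into halves, and build an index on every part. From any part, we can walk down to a single point by always entering the half whose index gives the closer answer.

Every part containing a point $p$ should give an answer of distance at most $\phi(D(p))$, even if that answer is never $p$. The walk can thus miss $p$ only because a sibling part gives a competitive answer. *But the sibling does not contain $p$, and it is a random part of its size.* A few other parts of that size tell us how good its answer is likely to be.

If such parts rarely give competitive answers, the walk is unlikely to leave $p$ at this level. If they often do, we have found many acceptable points. We add these points to the set being sampled, and their weight pays for starting walks at this level.

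**Construction.** Build $L=\lceil\log(n/\delta)\rceil$ independent *trees* as follows. Permute $S$ uniformly at random and store the position of each point. For $0\le i\le h$, cut the permutation into $2^i$ consecutive *cells* of size $n/2^i$. These are the cells of depth $i$, and the two halves of a cell are its children. On each cell of depth $i$, build $i+3$ independent copies of the index. A copy is given only the set of points in its cell.

Put $s_0=1$ and $s_i=\min\{2^i,8i^2\}$ for $i\ge1$. The first $s_i$ cells of depth $i$ are called *probes*.

**Query.** Fix $q$. The *answer* of a cell $C$ is the closest point returned by its copies, with ties broken by a fixed rule. The *value* $v(C)$ is the distance of this answer. The *walk* from $C$ repeatedly moves to the child of smaller value, going left on ties, until it reaches a single point.

For each tree and each depth $i$, define:

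- $\theta_i$, the smallest value of a probe of depth $i$;
- $A_i$, the set of answers of the cells of depth $i$;
- $R_i$, the set of endpoints of the walks from the cells of depth $i$.

Give both $A_i$ and $R_i$ the threshold $\theta_i$. These $2L(h+1)$ sets define $\tilde D$ by (1). The query algorithm computes all thresholds. It returns $\perp$ if $Z=0$, and otherwise repeats the rounds of Lemma 1 until one succeeds.

The sets $A_i$ and $R_i$ are never listed. Each has exactly one point in every cell of depth $i$, so it has size $2^i$. To sample from it, choose a uniform cell and compute its point. To test membership of $p$, compute the point of the cell containing $p$ and compare. Both operations take time
$$t_i=O\Big(\sum_{u=i}^h(u+1)\,T(n/2^u)\Big).\tag{3}$$

**Theorem 1.** *Given any $\phi$-index, the data structure above uses space $O(M^*\log(n/\delta))$. For every fixed query $q$, it determines a function $\tilde D\ge D$ on $S$ such that:*

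1. *With probability at least $1-\delta$, we have $\tilde D(p)\le\phi(D(p))$ for all $p\in S$.*
2. *For any weight function $w$ supplied with the query, it returns a fresh sample exactly proportional to $w(\tilde D(\cdot))$, or $\perp$ if all these weights are zero.*
3. *The query time is $O(T^*\log(n/\delta))$, in expectation over the construction and the query. Any value $\tilde D(p)$ can be computed within the same bound.*

The proof has two steps. Lemma 2 shows that every point is reached from a depth with a small enough threshold. Lemma 3 shows that every depth has enough good answers to pay for its walks.

### 3.1 Analysis

Both lemmas concern a single tree and use the same symmetry. Fix a depth $i$, and condition on the unordered collection of cells of that depth together with their indexes. Their values are then fixed, while their left-to-right order is uniformly random. The values at different depths need not be consistent in any way.

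**Lemma 2.** *Fix $p\in S$ and let $\lambda=\phi(D(p))$. With probability at least $1/2$, some depth has threshold at most $\lambda$, and $p\in R_j$ for the largest such depth $j$.*

*Proof.* Let $C_i$ be the cell of depth $i$ containing $p$. For $i\ge1$, let $C_i'$ be its sibling. Consider two events:

- (a) $v(C_i)\le\lambda$ for all $i\ge0$;
- (b) $v(C_i')\ge\theta_i$ for all $i\ge1$.

Since $p\in C_i$ and $\phi$ is nondecreasing, $v(C_i)>\lambda$ requires all $i+3$ copies to fail. So (a) fails with probability at most $\sum_{i\ge0}2^{-(i+3)}=1/4$.

For (b), fix $i\ge1$. Condition as above, and also on the position of $C_i$. If $C_i'$ is a probe, the inequality holds by definition. Otherwise $s_i=8i^2$, and $C_i$ is not a probe either, because $s_i$ is even. The $s_i$ probes and $C_i'$ are then a uniformly random sequence of distinct cells other than $C_i$. The probability that $C_i'$ has a strictly smaller value than all the probes is at most $1/(s_i+1)$. Hence (b) fails with probability at most $\sum_{i\ge1}1/(8i^2)<1/4$.

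Suppose that both events hold. Then $\theta_0=v(C_0)\le\lambda$, so $j$ exists. For every $i>j$,
$$v(C_i)\le\lambda<\theta_i\le v(C_i').$$
The walk from $C_j$ therefore follows $C_{j+1},\dots,C_h$ and ends at $p$. ∎

**Lemma 3.** *Let $N_i\ge1$ be the number of cells of depth $i$ with value at most $\theta_i$. Then $\mathrm E[2^i/N_i]\le s_i(i+1)$.*

*Proof.* Condition as above. Rank the cells from $1$ to $2^i$ by value, breaking ties independently of their positions. Then $N_i$ is at least the smallest rank of a probe, so
$$\frac1{N_i}\le\sum_{\text{probes }C}\frac1{\mathrm{rank}(C)}.$$
Each probe has a uniformly distributed rank. Each term thus has expectation $2^{-i}\sum_{a=1}^{2^i}1/a\le2^{-i}(i+1)$. ∎

*Proof of Theorem 1.* One tree uses space $O(\sum_i(i+3)2^iM(n/2^i))=O(M^*)$. The inequality $\tilde D\ge D$ follows from (1).

By Lemma 2 and a union bound, with probability at least $1-n2^{-L}\ge1-\delta$, every $p$ lies in a set whose threshold is at most $\phi(D(p))$. Since also $D(p)\le\phi(D(p))$, this proves part 1.

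Fix a tree and a depth $i$. The answers of the $N_i$ cells in Lemma 3 are distinct points of $A_i$, each at distance at most $\theta_i$. By (1), they have $\tilde D\le\theta_i$. Hence, for every weight function,
$$W\ge N_i\,w(\theta_i).\tag{4}$$
In particular, $W=0$ exactly when $Z=0$. Part 2 now follows from Lemma 1.

Computing $\theta_i$ takes time $O(s_it_i)$. By (2) and (4), the expected query time given the construction is
$$O\Big(\sum_{\text{trees}}\sum_{i=0}^ht_i\Big(s_i+\frac{2^i}{N_i}\Big)\Big),$$
regardless of $w$. By Lemma 3 and (3), its expectation is
$$O\Big(L\sum_{i=0}^h(i+1)^3t_i\Big)=O\Big(L\sum_{u=0}^h(u+1)^5\,T(n/2^u)\Big)=O(LT^*).$$
Finally, $\tilde D(p)$ is computed from the thresholds and one membership test per set. ∎

### 3.2 Consequences

**Corollary 1.** *With the bounds of Theorem 1, any $c$-ANN index solves weighted sampling with distortion $c$, and any $(c,r)$-ANN index solves $(c,r)$-approximate neighborhood sampling.*

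*Proof.* The first claim is the case $\phi(t)=ct$. For the second, let $S'=\{p:\tilde D(p)\le cr\}$ and let $w$ be the indicator of $[0,cr]$. ∎

Conversely, a sample from $S'$ answers a $(c,r)$-ANN query. The two problems thus have the same time-space trade-offs in every space, up to polylogarithmic factors.

For standard LSH with unit-cost hash evaluation, we obtain time $O(n^\rho\log n)$ and space $O(n^{1+\rho}\log n)$ at $\delta=1/n$. These equal the usual bounds for unfair search with that failure probability. The following published bounds for $(c,r)$-ANN now also hold for approximate neighborhood sampling. Here $\varepsilon>0$ is any constant and $\delta=1/\mathrm{poly}(n)$.

| Distance | Approximation | Space | Query time |
|---|---|---|---|
| $\ell_\infty^d$ [16] | $O(\log\log d)$ | $\tilde O(dn^{1+\varepsilon})$ | $d\cdot\mathrm{polylog}\,n$ |
| any norm on $\mathbb R^d$, given by an oracle [4] | $d^{o(1)}$ | $d^{O(1)}n^{1+\varepsilon}$ | $d^{O(1)}n^{\varepsilon}$ |
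| $\ell_2^d$ with $d=n^{o(1)}$ [3] | constant $c>1$ | $n^{1+\rho_u+o(1)}$ | $n^{\rho_q+o(1)}$ |

The last row holds for all $\rho_q,\rho_u\ge0$ with $c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ge\sqrt{2c^2-1}$.

Additive errors are covered as well. For unit vectors, take $\mathcal D(q,p)=1-\langle q,p\rangle$, $\phi(t)=t+\varepsilon$ and $w(t)=e^{-\beta t}$. An inner product index with additive error $\varepsilon$ then gives exact softmax sampling, for every $\beta>0$, of scores that with high probability are each lowered by at most $\varepsilon$.

## 4 Sampling with the true distances

The same trees can sample without any perturbation. The price is a query time that depends on the data.

### 4.1 General weights

**Theorem 2.** *Build the data structure of Section 3 from a $c$-ANN index. Fix a query and a weight function with $\sum_pw(D(p))>0$, and let*
$$\kappa=\frac{\sum_pw(D(p)/c)}{\sum_pw(D(p))}.$$
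*With probability at least $1-\delta$, the data structure returns fresh samples exactly proportional to $w(D(\cdot))$. Conditioned on this event, the expected query time is $O(\kappa\,T^*\log(n/\delta))$.*

*Proof.* Apply Lemma 1 with every threshold divided by $c$. With probability at least $1-\delta$, each $p$ lies in a set whose new threshold is at most $D(p)$. Then (1) gives $\tilde D=D$, and $W=\sum_pw(D(p))$.

The number $\theta_i$ is the distance of some point in a probe. Each point lies in a probe of depth $i$ with probability $s_i/2^i$. Hence
$$\mathrm E\big[2^iw(\theta_i/c)\big]\le s_i\sum_pw(D(p)/c).$$
Conditioning increases this bound by at most a factor $1/(1-\delta)\le2$. Since $\kappa\ge1$, the time given by (2), together with the computation of the thresholds, is $O(\kappa L\sum_is_it_i)=O(\kappa LT^*)$. ∎

For example, $w(t)=(1+t^2)^{-a}$ with $a>0$ gives $\kappa\le c^{2a}$ on every data set. With this weight, equidistant points are equally likely and closer points are strictly more likely.

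### 4.2 Solving $r$-NNIS

For the rest of Section 4, assume that $T(m)/m$ is nonincreasing. Recall that $b=b_S(q,r)$ and $b'=\max\{1,b_S(q,cr)\}$.

**Construction.** Amplify a $(c,r)$-ANN index to success probability $1-1/n$ using $\log n$ copies. Build the trees of Section 3 from it, with $\delta/n$ in place of $\delta$.

**Query.** In each tree, compute $\theta_h,\theta_{h-1},\dots$ until reaching a depth $j$ with $\theta_j\le cr$, and select the set $R_j$. If there is no such depth, select nothing and put $j=0$. Give the selected sets threshold $0$, and let $w$ be the indicator of $[0,r]$. Then $Z$ is the sum of their sizes.

Run at most $Z$ rounds of Lemma 1. If none succeeds, list the selected sets and remove duplicates. Return a uniform listed point within distance $r$, or $\perp$ if there is none.

**Theorem 3.** *Suppose that $T(m)/m$ is nonincreasing. For any fixed sequence of at most $n$ queries, this data structure solves $r$-NNIS with probability at least $1-\delta$. It uses space $\tilde O(M(n))$. Conditioned on success, the expected time of a query is*
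$$\tilde O\Big(\frac{b'}{b+1}\,T(n/b')\Big).$$

*Proof.* Every near point has $\lambda=cr$ in Lemma 2. So, with probability at least $1-\delta$, the selected sets cover $B_S(q,r)$ for every query $q$ in the sequence. Assume this. A successful round and the final listing both give a uniform point of $B_S(q,r)$ from fresh randomness. This proves correctness. The space bound follows from Theorem 1.

Let $\Gamma=\sum2^jt_j$, summed over the selected sets, and let $\tau=\sum t_j$, summed over all trees. Finding the depths $j$ takes time $\tilde O(\tau)$. If $Z=0$, there is nothing more to do. Otherwise, by Lemma 1, a round succeeds with probability $b/Z$ and has expected cost $O((\Gamma+b\tau)/Z)$. The expected number of rounds is at most $Z/\max\{b,1\}$. The listing costs $\tilde O(\Gamma)$ and occurs with probability $(1-b/Z)^Z\le1/(b+1)$. Given the construction, the expected time is therefore
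$$\tilde O\Big(\tau+\frac{\Gamma}{b+1}\Big).$$

It suffices to bound the unconditional expectations of $\Gamma$ and $\tau$, since conditioning costs at most a factor two. Note that $t_i=\tilde O(T(n/2^i))$.

A probe of depth $i$ can have value at most $cr$ only if it contains a point within that distance. Hence $\Pr[\theta_i\le cr]\le\min\{1,s_ib'/2^i\}$. Monotonicity of $T(m)$ and of $T(m)/m$ gives
$$\min\{2^i,b'\}\,T(n/2^i)\le b'\,T(n/b').$$
Summing over trees and depths, we get $\mathrm E[\Gamma]=\tilde O(b'T(n/b'))$.

If $b=0$, then $\tau=\tilde O(T(n))$, and $T(n)\le b'T(n/b')$. Suppose that $b\ge1$, and put $i_0=\lfloor\log b\rfloor$. If $j\ge i_0$, then $T(n/2^j)\le2T(n/b)$. For $1\le i\le i_0$, the event $j<i$ implies that the first cell of depth $i$ has no near point or that its indexes fail. This has probability at most $e^{-b/2^i}+1/n$. As $T(n/2^{i-1})\le(2b/2^i)T(n/b)$, we obtain
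$$\mathrm E[T(n/2^j)]\le T(n/b)\Big(2+\sum_{i=1}^{i_0}\frac{2b}{2^i}\Big(e^{-b/2^i}+\frac1n\Big)\Big)=O(T(n/b)).$$
Thus $\mathrm E[\tau]=\tilde O(T(n/b))$. Since $T(n/b)\le(b'/b)\,T(n/b')$, the theorem follows. ∎

### 4.3 A lower bound

For LSH, the ratio $b'/(b+1)$ appears in [8] without the factor $T(n/b')$. We show that this factor cannot be removed for an arbitrary index.

A *black-box reduction* knows all distances within $S$ and has unlimited space and preprocessing. It learns about the query only by calling the index on sets $X\subseteq S$ of its choice, at cost $T(|X|)$. A call returns a point and its distance, so a call on a singleton evaluates a distance. In the next theorem, $b$ and $b'$ are parameters.

**Theorem 4.** *Let $1<c<3$ and $2\le2b\le b'\le n/2$, and suppose that $T(m)/m$ is nonincreasing. There are a metric space, a data set, an always correct $(c,r)$-ANN index, and a random query $q$ with $\mathrm E[b_S(q,r)]=b$ and $\mathrm E[b_S(q,cr)]=b'$, such that the following holds. Every black-box reduction that returns a point of $B_S(q,r)$ with probability at least $9/10$ whenever one exists has expected cost at least*
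$$\frac{b'}{8b}\,T(n/b').$$

*Proof.* Let the data points be at mutual distance $2r$. Independently for each point, its distance to $q$ is $r$ with probability $b/n$, is $cr$ with probability $(b'-b)/n$, and is $3r$ otherwise. Put distinct possible queries at mutual distance $2r$. All triangle inequalities hold. On a set $X$, the index returns the first point at distance $cr$ in a fixed order of $S$. If there is none, it returns the first nearest point.

We give the reduction extra information. A call on $X$ scans $X$ in order and reveals distances, stopping after the first point at distance $cr$. This determines the answer. The distances not yet revealed remain independent, with their original distribution.

Since $(b'-b)/n\ge b'/(2n)$, the expected number of points newly revealed by a call, given the past, is at most
$$\min\Big\{|X|,\frac{2n}{b'}\Big\}\le\frac{2n}{b'}\cdot\frac{T(|X|)}{T(n/b')}.$$
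Each newly revealed point is near with probability $b/n$. If the expected total cost is $E$, the probability of ever revealing a near point is therefore at most $2bE/(b'T(n/b'))$.

The reduction returns a near point with probability at least $0.9(1-1/e)>1/2$. An unrevealed point is near with probability $b/n\le1/4$. So a near point is revealed with probability at least $1/4$, which gives the bound. ∎

If the triangle inequality is not required, replacing $3r$ by $2cr$ proves the same bound for every $c>1$.

## 5 Sampling pairs and tuples

We now consider problems whose solutions consist of several items, such as a pair in a similarity join or a list of recommendations. Let $U=S_1\times\dots\times S_k$, where each $S_t$ has size $n=2^h\ge4$ after padding. Let $D:U\to[0,\infty]$ be a cost function.

A *$\phi$-approximation algorithm* takes any nonempty sets $X_t\subseteq S_t$. It returns a tuple in $X_1\times\dots\times X_k$ and the cost of that tuple. With probability at least $1/2$, independently in each call, this cost is at most $\phi$ of the minimum over the product.

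Different tuples may now need very different amounts of subsampling in each coordinate. We therefore walk in one coordinate at a time. Each walk is guided by a single integer, which records the total depth reserved for the remaining coordinates.

**Construction.** Use $L=\lceil\log(n^k/\delta)\rceil$ independent repetitions of the following. Permute the sets $S_t$ independently, and define cells as in Section 3. Put $s=4k^2h^2$. The probes of depth $i$ are now the first $\min\{2^i,s\}$ cells.

A *box* is a product of $k$ cells, one in each coordinate. It has a depth vector $\mathbf j=(j_1,\dots,j_k)$ and total depth $|\mathbf j|=\sum_tj_t$. A *probe box* is a product of probes. The answer of a box is the best of $\lceil k\log(h+1)\rceil+2$ calls, and its value $v$ is the cost of that answer. Answers are computed on first use and stored. In the analysis we regard all of them as drawn during the construction.

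**Query.** For $0\le m\le kh$, let $\theta_m$ be the smallest value of a probe box of total depth $m$. For a prefix $x=(x_1,\dots,x_t)$ and cells $Y_{t+1},\dots,Y_k$, define
$$V_x(Y_{t+1},\dots,Y_k)=\max_{X_1\ni x_1,\dots,X_t\ni x_t}v(X_1\times\dots\times X_t\times Y_{t+1}\times\dots\times Y_k),$$
where the maximum is over cells. For the empty prefix, $V_x=v$. For a prefix $x$ of length $t-1$, an integer $0\le m\le(k-t)h$ and a cell $X$ of $S_t$, define
$$g_{x,m}(X)=\min_{Y_{t+1},\dots,Y_k}V_x(X,Y_{t+1},\dots,Y_k),$$
where the minimum is over probes whose depths sum to $m$. For $t=k$, this means the empty sequence of probes.

We use two kinds of sets:

1. For each depth vector $\mathbf j$, let $A_{\mathbf j}$ be the set of answers of the boxes with that depth vector. Its threshold is $\theta_{|\mathbf j|}$.
2. A *profile* $\mathbf m$ is a sequence of integers $m_0\ge m_1\ge\dots\ge m_k=0$ with $m_t\le(k-t)h$. Put $j_t=\min\{h,m_{t-1}-m_t\}$. From each box $C_1\times\dots\times C_k$ with this depth vector, choose a tuple as follows. For $t=1,\dots,k$, let $x_t$ be the endpoint of the walk from $C_t$, using $g_{(x_1,\dots,x_{t-1}),m_t}$ as the value of a cell. Let $R_{\mathbf m}$ be the set of chosen tuples. Its threshold is $\theta_{m_0}$.

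The sets from all repetitions define $\tilde D$ by (1). As before, we return $\perp$ if $Z=0$ and apply Lemma 1 otherwise.

**Theorem 5.** *Given any $\phi$-approximation algorithm, the construction above determines a function $\tilde D\ge D$ on $U$. With probability at least $1-\delta$, we have $\tilde D(e)\le\phi(D(e))$ for all $e\in U$. For any weight function $w$, the algorithm returns fresh samples exactly proportional to $w(\tilde D(\cdot))$, or $\perp$ if all weights are zero. After $O(knL)$ preprocessing time, the expected number of calls and the expected additional time per sample are*
$$(k\log n)^{O(k)}\log(1/\delta).$$

*Proof.* We first bound $\tilde D$. Fix one repetition and a tuple $e$, and put $\lambda=\phi(D(e))$. Write $e_{\le t}$ and $e_{<t}$ for its prefixes. Consider two events:

- (a) All $(h+1)^k$ boxes containing $e$ have value at most $\lambda$.
- (b) For all $1\le t\le k$, $0\le m\le(k-t)h$ and $1\le i\le h$, the sibling $C'$ of the depth-$i$ cell containing $e_t$ satisfies
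$$g_{e_{<t},m}(C')\ge\min_{\text{probes }X\text{ of depth }i}g_{e_{<t},m}(X).$$

Event (a) fails with probability at most $1/4$, by the number of calls per box.

For (b), fix $t$, $m$ and $i$. Condition on the permutations of the other coordinates, on the unordered depth-$i$ cells of $S_t$, and on the answers of all boxes having one of these cells as their $t$-th side. This fixes $g_{e_{<t},m}$ on these cells and leaves their order uniform. As in Lemma 2, the inequality fails with probability at most $1/(s+1)$. There are at most $k^2h^2$ triples $(t,m,i)$, so (b) fails with probability less than $1/4$.

Suppose that both events hold. For $0\le t\le k$, let $m_t$ be the largest total depth of probes $Y_{t+1},\dots,Y_k$ with
$$V_{e_{\le t}}(Y_{t+1},\dots,Y_k)\le\lambda.$$
By (a), the depth-zero cells qualify, so $m_t$ exists. We have $m_k=0$ and $\theta_{m_0}\le\lambda$.

Fix $t\ge1$ and write $g=g_{e_{<t},m_t}$. For every cell $X\ni e_t$,
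$$V_{e_{<t}}(X,Y_{t+1},\dots,Y_k)\le V_{e_{\le t}}(Y_{t+1},\dots,Y_k).$$
Hence $g(X)\le\lambda$. Taking $X=S_t$, a probe of depth zero, shows that $m_{t-1}\ge m_t$. So $\mathbf m$ is a profile.

Now let $j_t<i\le h$. Then $i+m_t>m_{t-1}$. By maximality of $m_{t-1}$, every probe $X$ of depth $i$ has $g(X)>\lambda$. By (b), the sibling at depth $i$ also has $g>\lambda$. The walk guided by $g$ from the depth-$j_t$ cell containing $e_t$ therefore ends at $e_t$. Induction on $t$ gives $e\in R_{\mathbf m}$, and so $\tilde D(e)\le\lambda$.

Each repetition achieves this with probability at least $1/2$. A union bound over the $n^k$ tuples proves the first claim.

We turn to sampling. Each of our sets has exactly one tuple in every box of a fixed depth vector. So a uniform sample or a membership test requires computing the tuple of one box. This takes either one answer or at most $2kh$ evaluations of functions $g$. Each evaluation involves at most $(h+1)^k(s(h+1))^k$ boxes. One operation thus costs $(kh)^{O(k)}$ calls and time, and so does computing the thresholds of one repetition. There are $(kh)^{O(k)}$ sets per repetition, and a set that is given the threshold $\theta_m$ has at most $2^m$ elements.

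For a depth vector $\mathbf j$, consider the smallest value of a probe box with this depth vector. Let $N_{\mathbf j}\ge1$ count the boxes with this depth vector whose value is at most that number. Condition on the unordered depth-$j_t$ cells in every coordinate and on the answers of their products. Each of the at most $s^k$ probe boxes is then a uniform box. The proof of Lemma 3 gives
$$\mathrm E\big[2^{|\mathbf j|}/N_{\mathbf j}\big]\le s^k(kh+1).$$

If $\theta_m$ is attained at the depth vector $\mathbf j$, then $N_{\mathbf j}$ elements of $A_{\mathbf j}$ have $\tilde D\le\theta_m$. So $W\ge N_{\mathbf j}w(\theta_m)$. It follows that $W=0$ exactly when $Z=0$, and that otherwise
$$\frac{2^mw(\theta_m)}{W}\le\sum_{|\mathbf j|=m}\frac{2^m}{N_{\mathbf j}}.$$
The right-hand side has expectation $(kh)^{O(k)}$. Lemma 1 now gives exact sampling at expected cost $L(kh)^{O(k)}$, as claimed. ∎

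We give two applications, both with $\delta=1/\mathrm{poly}(n)$.

**Similarity joins.** For small constant $\varepsilon>0$, a $(1+\varepsilon)$-approximate closest pair between two sets of $n$ points in $\ell_2^d$ can be found in randomized time $\tilde O(dn+n^{2-\Omega(\varepsilon^{1/3}/\log(1/\varepsilon))})$ [1]. By Theorem 5 with $k=2$, the same bound holds for the expected time to draw an exactly uniform pair from an approximate join. This join has no pair beyond distance $(1+\varepsilon)r$ and, with high probability, contains all pairs within distance $r$.

**Diverse recommendations.** Suppose that we recommend one item from each of $k$ disjoint lists, and that the value of a choice is the number of topics it covers. The greedy algorithm achieves half of the optimum [13]. Take $D$ to be the reciprocal of the value. For any target value, Theorem 5 then samples uniformly from a family of choices that each reach half the target. With high probability, the family includes every choice that reaches the target. The expected time is $k^{O(k)}$ times a polynomial in the input size. The reduction of [10] would need an exact algorithm for this coverage problem, which is W[2]-hard in $k$.

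## 6 Conclusion

Uniform sampling from an approximate neighborhood costs no more than finding one approximate neighbor, up to polylogarithmic factors, in every space and for every index with a worst-case guarantee. The same holds for weighted sampling under perturbed distances, given an approximate nearest neighbor index. Sampling from the true ball has an additional cost, which Theorems 3 and 4 determine in the black-box setting.

Two questions remain. Theorem 1 assumes that queries are independent of the construction, and we do not know the smallest overhead when the index is robust and queries depend on earlier samples. We also do not know whether the factor $\log n$ in Theorem 1 can be avoided when the index never fails.
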